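# Optimal Query Complexity of Maximizing Monotone DR-Submodular and Submodular Functions on the Integer Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the maximization of a monotone function on the integer lattice, where at most $k$ copies of $n$ elements may be chosen, and at most $B$ copies of each. For diminishing return submodular (DR-submodular) functions, the ratio $1-1/\mathrm e-\epsilon$ is known to be attainable with $O(\frac n\epsilon\log B)$ value queries. We give a randomized algorithm, LinDRS, whose expected ratio is at least $1-1/\mathrm e$ and which makes $O(n)$ queries on every run, with no dependence on $B$, $k$ or an accuracy parameter. Both the ratio and the order of the query bound are optimal. The result also holds on continuous domains under one linear budget, without any smoothness assumption. For lattice submodular functions without diminishing returns, we prove that a logarithmic factor is unavoidable. When $k$ is at most a small constant fraction of $nB$, every constant ratio requires $\Omega(n\log(2\min\{B,nB/k\}))$ queries, even with randomization. A deterministic $1/5$-approximation algorithm matches this bound.

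**Keywords:** DR-submodular function; integer lattice; query complexity; approximation algorithm; lower bound

**MSC:** 68W20; 68W25; 68Q17; 90C27

## 1. Introduction

Submodular set functions describe problems in which each element is either selected or rejected. In budget allocation, one must also decide how much of each element to select [1,2]. The objective is then a function $f$ on the integer lattice $\mathbb Z_+^E$, where submodularity has two inequivalent forms. The function is *lattice submodular* if, for all $\mathbf x,\mathbf y$,

$$f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\vee\mathbf y)+f(\mathbf x\wedge\mathbf y).\tag{1}$$

It is *DR-submodular* if, for all $\mathbf x\le\mathbf y$ and every unit vector $\chi_e$,

$$f(\mathbf x+\chi_e)-f(\mathbf x)\ge f(\mathbf y+\chi_e)-f(\mathbf y).\tag{2}$$

Condition (2) implies (1), but not conversely.

The budget $k$ and the multiplicity bound $B$ are written in binary and can be far larger than $n=|E|$. Adding one copy at a time is therefore too slow. For monotone DR-submodular functions, Soma and Yoshida [3] obtained the ratio $1-1/\mathrm e-\epsilon$ with $O(\frac n\epsilon\log B\log\frac k\epsilon)$ queries. Nguyen, Pham, Le and Snášel [4] reduced this to $O(\frac n\epsilon\log B)$ with their algorithm StrDRS2.

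In StrDRS2, the factor $1/\epsilon$ pays for finding the right threshold, and the factor $\log B$ pays for finding the right number of copies. Working on a coarser lattice lowers the second cost but loses accuracy. This paper asks whether either cost is necessary, and whether the answer depends on diminishing returns.

**Our contribution.** We answer both questions.

- **With diminishing returns, neither cost is necessary.** LinDRS makes $O(n)$ queries and has expected ratio at least $1-1/\mathrm e+c/s$ (Theorem 1). Here $c>0$ is an absolute constant and $s\le n$ bounds the number of distinct elements in some optimal solution. The term $c/s$ absorbs the error of discretization. Hence $O(n)$ function values also give the ratio $1-1/\mathrm e$ for continuous DR-submodular functions (Corollary 1).
- **The linear bound is optimal.** Every constant ratio needs $\Omega(n)$ queries, even for linear functions, whenever $k$ is at most a small constant fraction of $nB$ (Theorem 2(a)).
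- **Without diminishing returns, the logarithm is necessary.** In the same range, every constant ratio for monotone lattice submodular functions needs $\Omega(n\log(2\Lambda))$ queries, where $\Lambda=\min\{B,nB/k\}$ (Theorem 2(b)). For $k\le n$, this is $\Omega(n\log(2B))$. Theorem 3 gives a matching algorithm with ratio $1/5$.

Table 1 compares LinDRS with earlier algorithms. Our constants are very large, so Theorem 1 is a statement about complexity and makes no claim about practical speed.

**Table 1.** Algorithms for monotone DR-submodular maximization under a cardinality constraint. The last three ratios hold in expectation.

| Reference | Domain | Ratio | Query Complexity |
|---|---|---|---|
| Greedy [5] | lattice | $1-1/\mathrm e$ | $O(nk)$ |
| Soma and Yoshida [3] | lattice | $1-1/\mathrm e-\epsilon$ | $O(\frac n\epsilon\log B\log\frac k\epsilon)$ |
| StrDRS2 [4] | lattice | $1-1/\mathrm e-\epsilon$ | $O(\frac n\epsilon\log B)$ |
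| [6] with the reduction of [7] | lattice | $1-1/\mathrm e$ | $O(n^2\log^2B)$ |
| Stochastic greedy [8], see [6] | sets | $1-1/\mathrm e$ | $O(n\log k)$ |
| Abdi et al. [9] | sets | $1-1/\mathrm e-O(\frac{\log k}{\sqrt k})$ | $4n+1$ |
| **LinDRS** | lattice or continuous | $1-1/\mathrm e$ | $O(n)$ |

**Organization.** Section 2 discusses earlier work, and Section 3 fixes the notation. Section 4 presents LinDRS and its analysis. Section 5 proves the lower bounds and the matching result for lattice submodular functions. Section 6 concludes.

## 2. Related Work

For set functions, Nemhauser et al. [5] proved the ratio $1-1/\mathrm e$ for the greedy algorithm. Nemhauser and Wolsey [10] showed that polynomially many queries cannot give a larger constant. Badanidiyuru and Vondrák [11] accelerated greedy by decreasing thresholds, and Kuhnle [12] and Li et al. [13] reached $1-1/\mathrm e-\epsilon$ with $O(n/\epsilon)$ queries. The stochastic greedy algorithm of Mirzasoleiman et al. [8] needs $O(n\log\frac1\epsilon)$ queries. As Jiang et al. [6] note, it attains $1-1/\mathrm e$ with $O(n\log(2k))$ queries. They also attain this ratio under a knapsack constraint with $O(n^2)$ queries, and prove that deterministic algorithms need $\Omega(n^{4/3})$ queries even with unit costs. Randomization is thus essential in Theorem 1. Abdi et al. [9] use $4n+1$ queries to obtain a ratio that tends to $1-1/\mathrm e$ as $k$ grows.

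On the lattice, Soma et al. [2] gave a pseudo-polynomial algorithm, which was followed by [3,4]. Ene and Nguyen [7] reduced the DR-submodular problem to a knapsack problem on $O(n\log(2B))$ items. Schiabel et al. [14] combined sampling, decreasing thresholds and binary search. For continuous functions, Bian et al. [15] and Pedramfar et al. [16] treat general convex constraints, with oracle bounds that depend on accuracy and smoothness.

For constant ratios on sets, a lower bound of $\Omega(n/k)$ appears in [12,13], and [13] proves $\Omega(n/\log n)$ when $k=\Theta(n)$. Peng and Rubinstein [17] proved a bound that is linear up to logarithmic factors for all $k=o(n)$. We know of no earlier query separation between (1) and (2) for monotone functions under a cardinality constraint.

Several of our ingredients come from this literature. The plan of estimating the optimum and then lowering a threshold is that of [4,12,13]. Algorithm 1 adapts the rule of [12] and the Stepping-Stone algorithm of [4]. Doubling search [18] and step sizes that respond to success [19] are classical. Splitting a gain into a price and a surplus is standard, and is used with random arrivals in [9]. A rule that favors large items appears in [6]. Lemma 10 is an analogue, for bounded noise, of Gaussian arguments in adaptive sensing [20,21].

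## 3. Preliminaries

### 3.1. Notation

The operations $\vee$ and $\wedge$ are the coordinate-wise maximum and minimum. We write $t^+=\max\{t,0\}$ and $f(\mathbf y|\mathbf x)=f(\mathbf x+\mathbf y)-f(\mathbf x)$. Table 2 lists other recurring symbols.

**Table 2.** Frequently used notation.

| Notation | Description |
|---|---|
| $E$, $n$ | the ground set and its size |
| $\mathbf B$, $B$ | the vector of upper bounds and its largest entry |
| $\mathrm{OPT}$, $\mathbf o$ | the optimal value and an optimal solution, with entries $o_e$ |
| $\mathbb G$ | the grid $\{0,1/k,2/k,\dots\}$ |
| $\lceil t\rceil_k$ | $\lceil kt\rceil/k$, the number $t$ rounded up to $\mathbb G$ |
| $\Lambda$ | $\min\{B,nB/k\}$ |

### 3.2. Definition

**Definition 1** (MDRSCa and MLSCa problems). We are given $\mathbf B\in\mathbb Z_+^E$, an integer $k\ge1$, and a nonnegative function $f$ that is monotone, meaning that $f(\mathbf x)\le f(\mathbf y)$ for $\mathbf x\le\mathbf y$. The task is to maximize $f(\mathbf x)$ over integer vectors with $\mathbf 0\le\mathbf x\le\mathbf B$ and $\|\mathbf x\|_1\le k$. The problem is called MDRSCa if $f$ satisfies (2), and MLSCa if $f$ satisfies (1).

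Without loss of generality, $1\le\mathbf B(e)\le k$ for every $e$. A query returns the exact real value of $f$ at any point of the box, feasible or not.

We use three consequences of (2) for monotone nonnegative $f$, all obtained by telescoping:

- the gain $f(t\chi_e|\mathbf x)$ is concave and nondecreasing in $t$;
- the gain $f(\mathbf y|\mathbf x)$ is nonincreasing in $\mathbf x$ and is at most $f(\mathbf y)$;
- $f(\mathbf y|\mathbf x)\le\sum_e f(\mathbf y(e)\chi_e|\mathbf x)$.

## 4. Proposed Algorithm

This section presents two subroutines, Estimate and Search, and then the main algorithm.

Throughout the section, sizes are measured as fractions of the budget. We replace $f$ by

$$\mathbf x\mapsto f(k\mathbf x\wedge\mathbf B)-f(\mathbf 0),\qquad \mathbf x\in\mathbb G^E.$$

Copies beyond $\mathbf B$ have zero gain, so the new function is monotone and DR-submodular, and it vanishes at $\mathbf 0$. The only constraint is now $\|\mathbf x\|_1\le1$. An output $\mathbf x$ stands for $k\mathbf x\wedge\mathbf B$, and any approximation ratio carries over to the original function.

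Fix an optimal solution $\mathbf o$ with at most $s$ nonzero coordinates, where $1\le s\le n$. After increasing one coordinate, we may assume that $\|\mathbf o\|_1=1$. Then

$$\|\mathbf o\|_2^2\ge1/s\ge1/n.\tag{3}$$

### 4.1. Estimating the Optimal Value—Estimate Algorithm

**Algorithm description.** Algorithm 1 accepts a block of copies when its gain per unit of size is at least the running value $V$. All elements share one step parameter $u$, which doubles after an acceptance and halves after a rejection.

**Algorithm 1: Estimate**

**Input:** $f$, $k$. **Output:** a number $\Gamma$.

1. Set $M\leftarrow\max_e f(\chi_e)$, $\mathbf y\leftarrow\mathbf 0$, $V\leftarrow M$ and $u\leftarrow M$. If $M=0$, return $0$.
2. For each $e\in E$:
   - (a) Set $b\leftarrow\lceil u/V\rceil_k$.
   - (b) If $f(b\chi_e|\mathbf y)\ge Vb$, set $\mathbf y\leftarrow\mathbf y+b\chi_e$, $V\leftarrow M+f(\mathbf y)$ and $u\leftarrow2u$, and go to (a).
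   - (c) Otherwise, set $u\leftarrow u/2$ and move to the next element.
3. Return $\Gamma=6V$.

**Theoretical analysis.** We have $M\le\mathrm{OPT}\le nM$. If $M=0$, then $\mathbf 0$ is optimal, so we assume from now on that $M>0$.

**Lemma 1.** *Algorithm 1 makes $O(n)$ queries, and $\mathrm{OPT}\le\Gamma\le24\,\mathrm{OPT}$.*

**Proof.** An acceptance increases $u$ by $u$ and increases $V$ by at least $Vb\ge u$. Hence $u\le V$ and $b\le1$ at all times.

We claim that $V\le4\,\mathrm{OPT}$ at all times. This is clear if $\|\mathbf y\|_1\le1$. Otherwise, let $\mathbf z$ be the sum of the shortest suffix of accepted blocks with total size at least $1$. Then $\|\mathbf z\|_1<2$, so $f(\mathbf z)\le2\,\mathrm{OPT}$. Let $V'$ be the value of $V$ before this suffix. The acceptance rule gives $V-V'\ge V'$, and therefore $V\le2(V-V')\le2f(\mathbf z)$. This proves the claim.

After $q$ acceptances, we have $2^{q-n}M\le u\le V\le4nM$. Thus $q\le n+\log_2(4n)$, which gives the query bound.

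Let $u_e,V_e,b_e$ be the values when $e$ is rejected, and let $\mathbf y,V$ be the final values. If $o_e\ge b_e$, concavity gives $f(o_e\chi_e|\mathbf y)\le Vo_e$. If $0<o_e<b_e$, then $b_e\ge2/k$, so $b_e\le2u_e/V_e$ and $f(o_e\chi_e|\mathbf y)\le V_eb_e\le2u_e$. The total decrease of $u$ is at most its initial value plus its total increase, so $\sum_eu_e/2\le M+f(\mathbf y)=V$. Consequently,

$$\mathrm{OPT}\le f(\mathbf y)+\sum_e(Vo_e+2u_e)\le6V.\qquad\square$$

### 4.2. Choosing the Number of Copies—Search Algorithm

**Algorithm description.** Given a price $p$ and a remaining budget $\rho$, Algorithm 2 approximately maximizes the concave profit $h(t)=f(t\chi_e|\mathbf x)-pt$. It starts from a suggested size $u$ and doubles the size while the profit does not decrease.

**Algorithm 2: Search$(\mathbf x,e,p,u,\rho)$**

**Input:** $\mathbf x$, $e$, $p\in(0,4]$, $u>0$ and a positive $\rho\in\mathbb G$. **Output:** a size $b$.

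1. Set $b\leftarrow0$ and $b'\leftarrow\min\{\rho,\lceil u\rceil_k\}$.
2. While $b<\rho$ and $h(b')\ge h(b)$, set $b\leftarrow b'$ and then $b'\leftarrow\min\{\rho,2b\}$.
3. Return $b$.

**Theoretical analysis.** Let $t^*$ be the largest maximizer of $h$ on $\mathbb G\cap[0,\rho]$.

**Lemma 2.** *Algorithm 2 makes at most $3+\log_2\max\{1,b/u\}$ queries when $f(\mathbf x)$ is known, and*

$$h(b)\ge0,\qquad t^*\le2b+2u,\qquad h(t^*)\le2h(b)+8u.$$

**Proof.** If $m$ sizes are accepted, at most $m+1$ are tested. If $m\ge2$, then $b\ge2^{m-2}u$. This gives the query bound.

Let $b_1$ be the first size tested. Clearly $h(b)\ge\max\{0,h(b_1)\}$, which settles the case $t^*=0$.

**Case 1.** Suppose that $t^*\ge b_1$. The function $h$ is nondecreasing up to $t^*$, so some size in $[t^*/2,t^*]$ is accepted. Hence $b\ge t^*/2$, and $h(b)\ge h(t^*)/2$ by concavity.

**Case 2.** Suppose that $0<t^*<b_1$. Then $b_1\ge2/k$, so $t^*<b_1\le2u$. By monotonicity, $h(t^*)\le f(b_1\chi_e|\mathbf x)=h(b_1)+pb_1\le h(b)+8u$. $\square$

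### 4.3. $(1-1/\mathrm e)$-Approximation with Linear Query Complexity—LinDRS Algorithm

**Algorithm description.** LinDRS lowers a price $\theta$ in $O(n)$ small steps and examines one random element at each step. The *surplus* of a purchase is its gain minus $\theta$ times its size. Four rules deal with the unknown multiplicities.

- Search starts from a size $u$ that tracks the recent surplus. What it overlooks below this size is paid for by surplus already earned.
- Search uses a random markup on the price. A long search then earns surplus and increases $u$, so the search costs telescope.
- In half of the rounds on average, a block of random size is tested at a slightly reduced price. This compensates for optimal coordinates that no longer fit in the budget near the end.
- The run stops soon after the remaining budget becomes small.

Set $K=10^4$, $\beta=10^{-9}$ and $N=\lambda n$. The integer $\lambda\ge K^4$ is an absolute constant, chosen in the proof of Theorem 1.

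**Algorithm 3: LinDRS**

**Input:** $f$, $k$. **Output:** a vector $\mathbf x$ with $\|\mathbf x\|_1\le1$.

1. Compute $\Gamma$ by Algorithm 1. If $\Gamma=0$, return $\mathbf 0$. Otherwise, replace $f$ by $f/\Gamma$.
2. Draw $\xi_1,\dots,\xi_{3N}$ independently and uniformly from $(0,1]$.
3. If $\prod_i\xi_i<2^{-8N}$, return $\mathbf 0$.
4. Set $\mathbf x\leftarrow\mathbf 0$, $\rho\leftarrow1$, $u\leftarrow1/n$ and $\underline\theta\leftarrow1/100$.
5. For $i=1,2,\dots$, as long as $\theta_i:=3-i/N$ is at least $\underline\theta$:
   - (a) Draw $e\in E$ uniformly and toss a fair coin.
   - (b) On heads, set $b\leftarrow\mathrm{Search}(\mathbf x,e,\theta_i+\xi_i\rho,u,\rho)$.
   - (c) On tails, set $b\leftarrow\lceil\xi_i\rceil_k$. If $b>\rho$ or $f(b\chi_e|\mathbf x)<\theta_ib-\beta b^2$, reset $b\leftarrow0$.
   - (d) Set $\sigma\leftarrow f(b\chi_e|\mathbf x)-\theta_ib$, $\ \mathbf x\leftarrow\mathbf x+b\chi_e$ and $\rho\leftarrow\rho-b$.
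   - (e) Set $u\leftarrow u/2+\sigma^+$ and $\underline\theta\leftarrow\max\{\underline\theta,\ \theta_i-K\sqrt\rho\}$.
6. Return $\mathbf x$.

**Theoretical analysis.** After line 1, the optimal value is a deterministic number $\gamma\in[1/24,1]$. Let $T\le3N$ be the last round. Write $b_i,\sigma_i$ for the values in round $i$, and $\mathbf x_i,\rho_i,u_i$ for the state after it. Index $0$ denotes the initial state, and $\theta_0=3$. Put $f_i=f(\mathbf x_i)$ and $g_i=f_i-f_{i-1}$. Both types of round satisfy

$$g_i=\theta_ib_i+\sigma_i,\qquad\sigma_i\ge-\beta b_i^2,\qquad g_i\ge b_i/200.\tag{4}$$

The total positive surplus $S=\sum_{i\le T}\sigma_i^+$ is at most $f_T\le1$. The stopping rule gives

$$\theta_j-\theta_T\le K\sqrt{\rho_j}\qquad(0\le j\le T).\tag{5}$$

In particular, every round starts with a positive remaining budget.

**Lemma 3.** *LinDRS makes $O(N)$ queries on every run.*

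**Proof.** On heads, Lemma 2 gives $\sigma_i\ge\xi_i\rho_{i-1}b_i$. Also $2u_i/u_{i-1}=1+2\sigma_i^+/u_{i-1}$. Thus a round of either type makes at most

$$3+\log_2\frac{2u_i}{u_{i-1}}+\log_2\frac1{\xi_i}+\log_2\frac1{\rho_{i-1}}$$

queries. Since $u_T\le1/n+S\le2$, the first logarithms sum to at most $T+\log_2(2n)$. By line 3, the second logarithms sum to at most $8N$. By (5), we have $\sqrt{\rho_{i-1}}\ge(T-i+1)/(KN)$, so the third logarithms sum to at most

$$2\sum_{l=1}^{3N}\log_2\frac{KN}l\le6N\log_2\frac{\mathrm eK}3.$$

Lemma 1 covers line 1. $\square$

Since $\mathbb E[\xi_i^{-1/2}]=2$, Markov's inequality shows that line 3 ends the run with probability at most $2^{3N}/2^{4N}=2^{-N}$. Lemmas 4–9 concern the algorithm *without line 3*. Then $\xi_i$ is independent of the history $\mathcal F_{i-1}$ of earlier rounds. The letter $C$ denotes absolute constants that may change from line to line and **do not depend on $\lambda$**.

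For a vector $\mathbf x$ and a price $p$, let $r_e=(o_e-\mathbf x(e))^+$ and define

$$D_e(\mathbf x,p)=\max_{t\in\mathbb G\cap[0,r_e]}\big(f(t\chi_e|\mathbf x)-pt\big),\qquad H_e(\mathbf x,p)=\big(pr_e-f(r_e\chi_e|\mathbf x)\big)^+.$$

Put $D=\sum_eD_e$, $H=\sum_eH_e$ and $A(\mathbf x)=\|\mathbf x\wedge\mathbf o\|_1$. Thus $D$ is the profit still available in $\mathbf o$, $H$ measures how far the rest of $\mathbf o$ falls short of the price, and $A$ is the part of $\mathbf o$ already bought. All three are nonnegative.

**Lemma 4.** *For all $\mathbf x\le\mathbf x'$ and $p\ge p'\ge0$,*

$$\gamma-f(\mathbf x)-p\le D(\mathbf x,p)-H(\mathbf x,p)-pA(\mathbf x),\tag{6}$$

$$D_e(\mathbf x',p')\le D_e(\mathbf x,p)+o_e(p-p').\tag{7}$$

**Proof.** We have $\gamma-f(\mathbf x)\le\sum_ef(r_e\chi_e|\mathbf x)$ and $\sum_er_e=1-A(\mathbf x)$. Whatever its sign, $f(r_e\chi_e|\mathbf x)-pr_e$ is at most $D_e-H_e$. This proves (6). Increasing $\mathbf x$ cannot increase the gains or the range of $t$ in $D_e$, and $t\le o_e$. This proves (7). $\square$

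We view the run as a staircase in the plane of values and prices. For $1\le i\le T$, define

- $\mathbf x[p]=\mathbf x_{i-1}$ and $\rho[p]=\rho_{i-1}$ for $p\in[\theta_i,\theta_{i-1})$;
- $\theta[v]=\theta_i$ for $v\in(f_{i-1},f_i]$.

The usual worst case of greedy follows the line $v+p=\gamma$. We measure the departure from that case by

$$Q=\int_0^{f_T}(v+\theta[v]-\gamma)^+dv,\qquad J=\int_{\theta_T}^2D(\mathbf x[p],p)\,dp,\qquad\Xi=S+Q+J+\rho_T.$$

An integral is taken to be zero if its lower limit exceeds its upper limit. Put $\eta=\sqrt{2\Xi}$.

Lemma 6 shows that the output exceeds $(1-1/\mathrm e)\gamma$ by a constant times $\Xi$, up to a loss of order $J$. Lemma 9 shows that, in expectation, $J$ is an arbitrarily small fraction of $\Xi$.

**Lemma 5.** *Let $P=\int_0^{f_T}(\gamma-v-\theta[v])^+dv$. On every run:*

*(a) $P\le J$ and $\sum_ig_i^2\le4(J+Q)$;*

*(b) $\int_{\theta_T}^\gamma\big(H(\mathbf x[p],p)+pA(\mathbf x[p])\big)dp\le\Xi$;*

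*(c) $-\sqrt{2J}\le f_j-(\gamma-\theta_i)^+\le\sqrt{2Q}$ for $1\le i\le T$ and $j\in\{i-1,i\}$;*

*(d) $A(\mathbf x_T)\le200\eta$.*

**Proof.** (a) The number $P$ is the area of $\{(v,p):0<v\le f_T,\ \theta[v]<p<\gamma-v\}$. Every such point satisfies $\theta_T<p<1$ and $f(\mathbf x[p])<v<\gamma-p$. By (6), the section at height $p$ has length at most $D(\mathbf x[p],p)$. Hence $P\le J$. Moreover, $\int_{f_{i-1}}^{f_i}|v+\theta_i-\gamma|\,dv\ge g_i^2/4$, and these integrals sum to $P+Q$.

(b) If $\theta_T\le p<\gamma$ and $\gamma-p<v\le f(\mathbf x[p])$, then $0<v\le f_T$ and $\gamma-v<p<\theta[v]$. The latter region has area $Q$. Hence $\int_{\theta_T}^\gamma(f(\mathbf x[p])+p-\gamma)^+dp\le Q$. Integrating (6) bounds the integral in (b) by $J+Q$.

(c) Let $d=f_j-(\gamma-\theta_i)^+$. If $d>0$, then on $(f_j-d,f_j]$ we have $\theta[v]\ge\theta_i$, so the integrand of $Q$ is at least $v-(f_j-d)$. Thus $Q\ge d^2/2$. If $d<0$, then on $(\theta_i,\theta_i+|d|)$ we have $\mathbf x[p]\le\mathbf x_j$. By (6), $D(\mathbf x[p],p)\ge\theta_i+|d|-p$ there, so $J\ge d^2/2$.

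(d) If $\theta_T>\gamma$, then (4) and (c) give $A(\mathbf x_T)\le\|\mathbf x_T\|_1\le200f_T\le200\eta$. Otherwise, let $D_T=D(\mathbf x_T,\theta_T)$. By (7), $D(\mathbf x[p],p)\ge D_T-(p-\theta_T)$ on $[\theta_T,\theta_T+1]$. Therefore $\min\{D_T,1\}\le\sqrt{2J}\le\eta$. By (6) and (c), $\theta_TA(\mathbf x_T)\le D_T+\eta$. Since also $\theta_TA(\mathbf x_T)\le1$, we obtain $\theta_TA(\mathbf x_T)\le2\eta$. Finally, $\theta_T\ge1/100$. $\square$

**Lemma 6.** *On every run,*

$$f_T-(1-1/\mathrm e)\gamma\ge10^{-4}\,\Xi-CJ-2/N^2.$$

**Proof.** If $f_T\ge2\gamma/3$, the left side exceeds $10^{-3}$, while $\Xi-J\le1+3+1$. The claim follows. Assume now that $f_T<2\gamma/3$. We first bound the unused budget:

$$\rho_T\le0.03\,\Xi+CJ+1/N^2.\tag{8}$$

Round $T+1$ is not executed. So either $\theta_T<1/100+1/N$, or some $1\le j\le T$ satisfies

$$K\sqrt{\rho_j}<\theta_j-\theta_T+1/N.\tag{9}$$

**Case 1.** Suppose that $\theta_T<1/100+1/N$. Then $\theta_T\le\gamma/4$, and so $\gamma-\theta_T-f_T\ge\gamma/12\ge1/288$. Lemma 5(c) gives $\rho_T\le1\le2\cdot288^2J$.

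**Case 2.** Suppose that (9) holds with $\theta_j\le\gamma$. All later prices are at most $1$, so $f_T-f_j\le\rho_j+S$. Also $S\le\sqrt S\le\eta$. By Lemma 5(c),

$$\theta_j-\theta_T\le f_T-f_j+2\eta\le\sqrt{\rho_j}+3\eta.$$

With (9), this gives $\rho_T\le\rho_j\le(36\,\Xi+2/N^2)/(K-1)^2$.

**Case 3.** Suppose that (9) holds with $\theta_j>\gamma$. Then $\rho_j\le9/K^2$, so $f_j\ge1/400$ by (4). Lemma 5(c) gives $\Xi\ge1/320000$. Hence $\rho_T\le9\cdot10^{-8}\le0.03\,\Xi$.

This proves (8). Next, summing $b_i=(g_i-\sigma_i)/\theta_i$ yields

$$1-\rho_T=\int_0^{f_T}\frac{dv}{\theta[v]}-\sum_i\frac{\sigma_i}{\theta_i}.\tag{10}$$

By (4) and Lemma 5(a),

$$\sum_i\frac{\sigma_i}{\theta_i}\ge\frac S3-100\beta\cdot200^2\sum_ig_i^2\ge\frac S3-0.016(J+Q).$$

For $1/100\le\theta\le3$ and $0\le v<\gamma\le1$, we have

$$\frac1\theta-\frac1{\gamma-v}=\frac{\gamma-v-\theta}{\theta(\gamma-v)}\le10^4(\gamma-v-\theta)^+-\frac13(v+\theta-\gamma)^+.$$

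So the integral in (10) is at most $\ell+10^4J-Q/3$, where $\ell=\ln\frac\gamma{\gamma-f_T}$. Substituting in (10) and using (8), we find

$$\ell-1\ge0.3\,\Xi-1.3\rho_T-CJ\ge\Xi/4-CJ-2/N^2.$$

By the mean value theorem, $f_T-(1-1/\mathrm e)\gamma=\kappa(\ell-1)$ for some $\kappa\in[\gamma/3,\gamma]\subseteq[1/72,1]$. The lemma follows. $\square$

Buying a part of $\mathbf o$ helps for the rest of the run, so we weight it by the budget that remains. Define

$$w_i=\rho_{i-1}\big(A(\mathbf x_i)-A(\mathbf x_{i-1})\big),\qquad W=\sum_{i\le T}w_i.$$

**Lemma 7.** *On every run, $W\le C\,\Xi$.*

**Proof.** Let $\ell_i=(\gamma-\theta_T)^+-(\gamma-\theta_i)^+$, which is the length of $\{p\in[\theta_T,\theta_i):p\le\gamma\}$. By (4) and Lemma 5(c),

$$\rho_{i-1}\le\rho_T+200(f_T-f_{i-1})\le\Xi+200\ell_i+400\eta.$$

Exchanging summation and integration, and then using Lemma 5(b), gives

$$\sum_i\ell_i\big(A(\mathbf x_i)-A(\mathbf x_{i-1})\big)=\int_{\theta_T}^\gamma A(\mathbf x[p])\,dp\le100\,\Xi.$$

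Hence $W\le\Xi+20000\,\Xi+400\eta A(\mathbf x_T)$. Now apply Lemma 5(d). $\square$

**Lemma 8.** *We have $\|\mathbf o\|_2^2\le C\,\mathbb E[\Xi]$.*

**Proof.** Let $I$ be the set of indices $i$ with $[\theta_i,\theta_{i-1}]\subseteq[\gamma-1/800,\gamma]$. Then $|I|\ge N/800-2\ge N/1000$. Call $i\in I$ *live* if $i\le T$ and $\rho_{i-1}\ge1/2$. This event is determined by $\mathcal F_{i-1}$.

Suppose that $\eta\le1/800$. By Lemma 5(c) and (4), every $j\le T$ with $\theta_j\ge\gamma-1/800$ has $f_j\le1/400$ and $\rho_j\ge1/2$. Since $\rho_T\le\Xi<1/2$, we get $\theta_T<\gamma-1/800$. So in this case every $i\in I$ is live.

Now condition on a history in which $i$ is live. Fix $e$, and evaluate $r_e$ and $H_e$ at $(\mathbf x_{i-1},\theta_i)$.

**Case 1.** If $r_e\le o_e/2$, then $o_e^2\le2\min\{\mathbf x_{i-1}(e),o_e\}$.

**Case 2.** If $r_e>o_e/2$ and $H_e\ge\beta r_e^2/4$, then $o_e^2\le16H_e/\beta$.

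**Case 3.** Suppose that $r_e>o_e/2$ and $H_e<\beta r_e^2/4$. Let $r'=\min\{r_e,\rho_{i-1}\}\ge r_e/2$. With probability $r'/(4n)$, the round draws $e$, the coin shows tails, and $\xi_i\in[r'/2,r']$. The proposed size $b$ then lies in $[r_e/4,r']$. By concavity,

$$f(b\chi_e|\mathbf x_{i-1})\ge b(\theta_i-\beta r_e/4)\ge\theta_ib-\beta b^2.$$

So the block is accepted, and $w_i=\rho_{i-1}b\ge r_e/8$. This event contributes at least $r_e^2/(64n)\ge o_e^2/(256n)$ to $\mathbb E[w_i|\mathcal F_{i-1}]$.

These events are disjoint for different elements. Hence every live round satisfies

$$\|\mathbf o\|_2^2\le2A(\mathbf x_{i-1})+\frac{16}\beta H(\mathbf x_{i-1},\theta_i)+256n\,\mathbb E[w_i|\mathcal F_{i-1}].$$

Divide by $N$, sum over the live rounds, and take expectations. Since $H$ is nondecreasing in the price, Lemma 5(b) bounds the contribution of the first two terms by $C\,\mathbb E[\Xi]$. Lemma 7 and $n\le N$ do the same for the third. Thus

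$$\|\mathbf o\|_2^2\,\Pr[\eta\le1/800]\le C\,\mathbb E[\Xi].$$

By Markov's inequality, $\Pr[\eta>1/800]\le C\,\mathbb E[\Xi]$. Since $\|\mathbf o\|_2^2\le1$, the lemma follows. $\square$

**Lemma 9.** *We have $\mathbb E[J]\le C\lambda^{-1/2}\,\mathbb E[\Xi]$.*

**Proof.** Let $\delta=\lambda^{-1/2}\le K^{-2}$, and define

$$J'_e=\int_{\theta_T}^3D_e(\mathbf x[p],p)\,\mathbf 1\{\rho[p]\ge\delta o_e\}\,dp,\qquad J'=\sum_eJ'_e.$$

We first compare $J$ with $J'$. Fix $e$ and put $\tau=K\sqrt{\delta o_e}\le1$. The prices with $\rho[p]<\delta o_e$, if there are any, form an interval $[\theta_T,\theta_j)$ with $\rho_j<\delta o_e$. By (5), its length is at most $\tau$. If $p<2$ lies in this interval, then $p+\tau\in[\theta_j,3)$, and (7) gives

$$D_e(\mathbf x[p],p)\le D_e(\mathbf x[p+\tau],p+\tau)+o_e\tau.$$

The integral of $D_e$ over these prices is therefore at most $J'_e+o_e\tau^2$. Summing over $e$ gives

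$$J\le2J'+K^2\delta\|\mathbf o\|_2^2.\tag{11}$$

Next, condition on a history in which round $i$ is executed, and let $\mathbf x,\rho,u$ be the state before it. Fix $e$ with $\rho\ge\delta o_e$, and condition also on drawing $e$ and heads. The markup $a=\xi_i\rho$ is uniform on $(0,\rho]$. For $1\le l\le k\rho$, put

$$y_l=k\,f\big(\tfrac1k\chi_e\,\big|\,\mathbf x+\tfrac{l-1}k\chi_e\big)-\theta_i.$$

This sequence is nonincreasing. In the notation of Lemma 2,

$$t^*=\tfrac1k\,|\{l:y_l\ge a\}|,\qquad h(t^*)=\tfrac1k\sum_l(y_l-a)^+.$$

Let $\tilde D=\frac1k\sum_{l\le k\min\{r_e,\rho\}}y_l^+$. This is the maximum that defines $D_e(\mathbf x,\theta_i)$, restricted to $t\le\rho$. Since $\rho\ge\delta r_e$, concavity gives $\tilde D\ge\delta D_e(\mathbf x,\theta_i)$.

Every real $y$ satisfies

$$y^+=\min\{y^+,\rho\}+(y-\rho)^+\le\rho\Pr[a\le y]+\mathbb E_a[(y-a)^+].$$

Apply this to each term of $\tilde D$. Then use Lemma 2, together with $w_i=\rho\min\{b_i,r_e\}$ and $h(b_i)\le\sigma_i$. We obtain

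$$\delta D_e(\mathbf x,\theta_i)\le\mathbb E_a\big[\rho\min\{t^*,r_e\}+h(t^*)\big]\le\mathbb E_a\big[2w_i+2\sigma_i^++10u\big].$$

Each element is drawn together with heads with probability $1/(2n)$. Hence

$$\sum_{e:\,\rho_{i-1}\ge\delta o_e}D_e(\mathbf x_{i-1},\theta_i)\le\frac{2n}\delta\,\mathbb E\big[2w_i+2\sigma_i^++10u_{i-1}\,\big|\,\mathcal F_{i-1}\big].$$

Since $D_e$ is nonincreasing in the price, the left sides summed over $i\le T$ are at least $NJ'$. The event $\{i\le T\}$ is determined by $\mathcal F_{i-1}$, and the update rule gives $\sum_{i\le T}u_{i-1}\le2/n+2S$. Therefore,

$$\mathbb E[J']\le\frac2{\lambda\delta}\,\mathbb E\Big[2W+22S+\frac{20}n\Big]\le\frac C{\lambda\delta}\,\mathbb E[\Xi],$$

where the last step uses Lemma 7, (3) and Lemma 8. Now (11) and Lemma 8 give the claim. $\square$

**Theorem 1.** *There are absolute constants $\lambda$ and $c>0$ with the following property. On every instance of MDRSCa, LinDRS always makes $O(n)$ queries and returns a feasible solution $\mathbf x$. If some optimal solution has at most $s$ nonzero coordinates, where $1\le s\le n$, then*

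$$\mathbb E[f(\mathbf x)]\ge\Big(1-\frac1{\mathrm e}+\frac cs\Big)\mathrm{OPT}.$$

**Proof.** By Lemmas 6 and 9,

$$\mathbb E[f_T]-(1-1/\mathrm e)\gamma\ge\big(10^{-4}-C\lambda^{-1/2}\big)\mathbb E[\Xi]-2/N^2.$$

For all sufficiently large $\lambda$, Lemma 8 shows that the right side is at least $c'\|\mathbf o\|_2^2-2/N^2$, where $c'>0$ does not depend on $\lambda$. Restoring line 3 loses at most $2^{-N}$. By (3),

$$2/N^2+2^{-N}\le3/N\le3\|\mathbf o\|_2^2/\lambda.$$

Fix a sufficiently large $\lambda\ge6/c'$. The expected excess is then at least $c'\|\mathbf o\|_2^2/2\ge c'\gamma/(2s)$, so we may take $c=\min\{c'/2,1/\mathrm e\}$. Every purchase has $b\le\rho$, so the output is feasible. Lemma 3 gives the query bound. $\square$

### 4.4. Continuous Domains

A function $F$ on a real box $[\mathbf 0,\mathbf B]$ is DR-submodular if $F(\mathbf x+t\chi_e)-F(\mathbf x)$ is nonincreasing in $\mathbf x$, where defined, for every $e$ and $t\ge0$.

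**Corollary 1.** *Let $F$ be nonnegative, monotone and DR-submodular on a real box. Under one constraint $\sum_ea_e\mathbf x(e)\le1$ with all $a_e>0$, the expected ratio $1-1/\mathrm e$ is attainable with $O(n)$ value queries.*

**Proof.** Rescale the coordinates so that every $a_e=1$. Let $k=\lceil n^2/c\rceil$, and run LinDRS on the monotone DR-submodular function $\mathbf x\mapsto F(\mathbf x\wedge\mathbf B)$ on $\mathbb G^E$.

Let $\mathbf z$ be any feasible real vector. Rounding $(1-n/k)\mathbf z$ up to the grid gives a vector of size at most $1$. The increments of $l\mapsto F(l\mathbf z/k)$ are nonincreasing, so this vector has value at least $(1-n/k)F(\mathbf z)\ge(1-c/n)F(\mathbf z)$. By Theorem 1, the ratio is at least $(1-1/\mathrm e+c/n)(1-c/n)\ge1-1/\mathrm e$. $\square$

## 5. Lower Bounds and Functions without Diminishing Returns

In our hard instances, each query is a linear measurement of a hidden vector of weights. A few weights are large, and noise hides them from queries that test many weights at once. The noise must be bounded, because otherwise the function would not be monotone.

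### 5.1. Adaptive Linear Measurements with Bounded Noise

Let $\zeta_1,\dots,\zeta_m$ have the density $\nu(t)=\frac43\cos^4(\pi t/2)$ on $(-1,1)$, with $\nu=0$ elsewhere. Let $Z_1,\dots,Z_m$ be Bernoulli variables with parameters in $(0,1/2]$. All these variables are independent. For $\mu>0$, put $\mathbf w=\boldsymbol\zeta+\mu\mathbf Z$. Algorithms are assumed to be Borel measurable.

**Lemma 10.** *Suppose that a deterministic algorithm, defined for all inputs in $\mathbb R^m$, adaptively observes $q$ inner products with $\mathbf w$ and outputs $\boldsymbol\varphi\in[0,1]^m$. Then*

$$\sum_{i=1}^m\mathbb E[\varphi_i\mid Z_i=1]\le4\,\mathbb E\|\boldsymbol\varphi\|_1+33\mu^2\sqrt{qm}.$$

**Proof.** By orthogonalization, we may assume that $q\le m$ and that the measurement vectors of each run are orthonormal. Let $\Pi=\Pi(\mathbf w)$ be the orthogonal projection onto their span. Adding a vector of $\ker\Pi(\mathbf w)$ to $\mathbf w$ does not change the run. For fixed $i$, the maps

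$$U_\pm(\mathbf w)=\mathbf w\pm\mu\big(\chi_i-\Pi(\mathbf w)\chi_i\big)$$

therefore preserve the output.

They also preserve Lebesgue measure. To see this, complete the measurement vectors to an orthonormal basis that depends only on the $q$ answers. Let $\Psi(\mathbf w)$ be the coordinates of $\mathbf w$ in this basis. The basis can be reconstructed successively from these coordinates, so $\Psi$ is a norm-preserving bijection. If $\mathbf w$ is standard Gaussian, then each coordinate of $\Psi(\mathbf w)$ is standard Gaussian given the earlier ones. Thus $\Psi$ preserves Gaussian measure. The Gaussian density depends only on the norm, so $\Psi$ also preserves Lebesgue measure. In these coordinates, $U_\pm$ fixes the first $q$ entries and translates the others by a function of the first $q$. Such a map preserves measure by Fubini's theorem.

For $|t|<1$, put $\omega(t)=\cos^{-2}(\pi t/2)$. For every real $v$,

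$$\sqrt{\nu(t+v)\nu(t-v)}\ge\nu(t)\Big(1-\frac{\pi^2}2\omega(t)v^2\Big)^+.$$

Indeed, if $|t|+|v|<1$, the left side equals $\nu(t)\big(1-\omega(t)\sin^2(\pi v/2)\big)^2$. Otherwise, $\pi|v|/2\ge\cos(\pi t/2)$ and the right side is zero. Let $\nu_m$ be the product density. Multiplying over the coordinates and comparing arithmetic and geometric means, we get

$$\frac{\nu_m(\boldsymbol\zeta+\mathbf v)+\nu_m(\boldsymbol\zeta-\mathbf v)}2\ge\nu_m(\boldsymbol\zeta)\Big(1-\frac{\pi^2}2\sum_l\omega(\zeta_l)v_l^2\Big).\tag{12}$$

Fix all $Z_l$ with $l\ne i$, and let $\mathbf z=\mu\sum_{l\ne i}Z_l\chi_l$. Write $\mathbb E_0$ for expectation under the input $\boldsymbol\zeta+\mathbf z$, and $\mathbb E_\pm$ for expectation under $\boldsymbol\zeta+\mathbf z\pm\mu\chi_i$. The change of variables $U_\pm$ gives

$$\mathbb E_\pm[1-\varphi_i]=\int\big(1-\varphi_i(\mathbf w)\big)\,\nu_m\big(\mathbf w-\mathbf z\mp\mu\Pi(\mathbf w)\chi_i\big)\,d\mathbf w.$$

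Average the two signs and apply (12). With $\varepsilon_i=\frac{\pi^2\mu^2}2\sum_l\omega(\zeta_l)\Pi_{li}^2$, this yields

$$\tfrac12\big(\mathbb E_+[\varphi_i]+\mathbb E_-[\varphi_i]\big)\le\mathbb E_0[\varphi_i+\varepsilon_i].$$

Drop the term $\mathbb E_-[\varphi_i]$ and average over the other $Z_l$. Since $\Pr[Z_i=0]\ge1/2$,

$$\mathbb E[\varphi_i\mid Z_i=1]\le2\,\mathbb E[\varphi_i+\varepsilon_i\mid Z_i=0]\le4\,\mathbb E[\varphi_i+\varepsilon_i].$$

Finally, $\sum_i\Pi_{li}^2=\Pi_{ll}$, $\sum_l\Pi_{ll}^2\le q$ and $\mathbb E[\omega(\zeta_l)^2]=8/3$. By the Cauchy–Schwarz inequality,

$$4\sum_i\mathbb E[\varepsilon_i]\le2\pi^2\mu^2\sqrt{8qm/3}\le33\mu^2\sqrt{qm}.\qquad\square$$

### 5.2. Query Lower Bounds

We use the following fact twice. If items of size at most $k$ have total size above $k$, then some subfamily has total size in $[k/2,k]$. One takes a single item of size at least $k/2$ if there is one, and otherwise adds items until $k/2$ is reached.

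**Theorem 2.** *For every $\alpha\in(0,1]$, there is $c_\alpha\in(0,1)$ with the following property. Let $1\le B\le k\le c_\alpha nB$, and let all upper bounds equal $B$. Consider a randomized algorithm that makes at most $q$ queries.*

*(a) If its expected ratio is at least $\alpha$ on all monotone linear functions, then $q\ge c_\alpha n$.*

*(b) If its expected ratio is at least $\alpha$ on all instances of MLSCa with these parameters, then $q\ge c_\alpha n\log_2(2\Lambda)$.*

**Proof.** Let $\mu=\lceil40/\alpha\rceil$ and $R=\mu+3$. We define levels $t_1<\dots<t_L\le B$ and functions $\varphi_{e,j}$ as follows.

- For (a), let $L=1$, $t_1=B$ and $\varphi_{e,1}(\mathbf x)=\mathbf x(e)/B$.
- For (b), let $t_j=\lceil k/n\rceil R^{j-1}$, and let $L$ be the largest index with $t_L\le B$. Put $\varphi_{e,j}(\mathbf x)=1$ if $t_j$ is the largest level not exceeding $\mathbf x(e)$, and $\varphi_{e,j}(\mathbf x)=0$ otherwise.

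In (b), we have $B/t_1\ge\Lambda/2$, so $L\ge\max\{1,\log_R(\Lambda/2)\}$.

Let $m=nL$. Draw $\mathbf w$ as in Lemma 10, indexed by the pairs $(e,j)$, with $\Pr[Z_{e,j}=1]=k/(2mt_j)\le1/2$. Define

$$f(\mathbf x)=\sum_{e,j}\varphi_{e,j}(\mathbf x)\,t_j\,(2+w_{e,j}).$$

Each factor $2+w_{e,j}$ lies in $[1,R]$, so $f$ is nonnegative and monotone. In (a), it is linear. In (b), it is a sum of functions of single coordinates, so it satisfies (1) with equality. Every query is a linear measurement of $\mathbf w$, up to a known constant.

*The optimum is large.* Let $Y=\sum_{e,j}t_jZ_{e,j}$. Then $\mathbb E[Y]=k/2$ and $\mathbb E[Y^2]\le3k^2/4$. Since $\min\{Y,k\}\ge Y-Y^2/(4k)$, we have $\mathbb E[\min\{Y,k\}]\ge5k/16$. For each element, keep its highest level with $Z_{e,j}=1$, if there is one. The kept levels have total size at least $Y/2$. Some subfamily is feasible and has total size at least $\min\{Y,k\}/2$, and each of its copies is worth at least $\mu$. Hence

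$$\alpha\,\mathbb E[\mathrm{OPT}]\ge5\alpha\mu k/32>6k.\tag{13}$$

*An algorithm with few queries finds little.* A feasible $\mathbf x$ satisfies $\sum_{e,j}t_j\varphi_{e,j}(\mathbf x)\le k$. Thus $\|\boldsymbol\varphi(\mathbf x)\|_1/m\le k/(nLt_1)$. We claim that this is at most $1/\mu$ if $c_\alpha$ is small enough.

In (a), it is at most $c_\alpha$. In (b), it is at most $\sqrt{c_\alpha}$ if $k\le\sqrt{c_\alpha}\,n$. If $k>\sqrt{c_\alpha}\,n$, then $k\le c_\alpha nB$ gives $\Lambda\ge c_\alpha^{-1/2}$. In that case $L\ge\mu$ for small $c_\alpha$, and $k/(nLt_1)\le1/L$. This proves the claim.

Fix the random choices of the algorithm. Extend it to all inputs in $\mathbb R^m$ by returning $\mathbf 0$ whenever it would not return a feasible point within $q$ queries. By Lemma 10, its output satisfies

$$\mathbb E[f(\mathbf x)]\le3k+\frac{\mu k}{2m}\sum_{e,j}\mathbb E[\varphi_{e,j}(\mathbf x)\mid Z_{e,j}=1]\le5k+17\mu^3k\sqrt{q/m}.$$

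Averaging over the random choices and comparing with (13) gives $q>nL/(17\mu^3)^2$. Both statements follow after decreasing $c_\alpha$. $\square$

A condition of the form $k\le c_\alpha nB$ is needed. For $k\le nB$, taking all copies of $\lfloor k/B\rfloor$ random elements has expected ratio at least $\lfloor k/B\rfloor/n$ and uses no queries.

### 5.3. A Matching Algorithm for Lattice Submodular Functions

We use the following result of Li et al. [13]. For each fixed $\epsilon>0$, a deterministic algorithm attains the ratio $1/2-\epsilon$ for a nonnegative monotone submodular set function on $m$ items under a knapsack constraint, using $O(m)$ queries.

**Algorithm description.** Let $d=\lceil k/(8n)\rceil$. For each $e$, create an item $(e,t)$ of cost $t$ for every distinct number of the form $t=\min\{\mathbf B(e),\,d\lfloor(5/4)^j\rfloor\}$, with $j\ge0$ an integer. For a set $X$ of items, put $\mathbf x_X=\bigvee_{(e,t)\in X}t\chi_e$ and $F(X)=f(\mathbf x_X)$. Run the algorithm of [13] on $F$ with budget $k$ and $\epsilon=1/10$, and return $\mathbf x_X$ for its output $X$.

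**Theorem 3.** *For $k\le nB$, this deterministic algorithm has ratio $1/5$ for MLSCa and makes $O(n\log(2\Lambda))$ queries.*

**Proof.** We have $\mathbf x_{X\cup Y}=\mathbf x_X\vee\mathbf x_Y$ and $\mathbf x_{X\cap Y}\le\mathbf x_X\wedge\mathbf x_Y$. By (1) and monotonicity, $F$ is monotone and submodular. Since $B/d\le8\Lambda$, there are $O(n\log(2\Lambda))$ items. The output is feasible because $\|\mathbf x_X\|_1$ is at most the cost of $X$.

For each $e$ with $o_e>0$, some item $(e,t)$ satisfies

$$o_e\le t\le\tfrac54\,d\lceil o_e/d\rceil\le\tfrac54\big(o_e+\tfrac k{8n}\big).$$

These items have value at least $\mathrm{OPT}$ and total cost at most $45k/32<3k/2$. By the fact stated before Theorem 2, they split into two sets of cost at most $k$. By subadditivity, one of these sets has value at least $\mathrm{OPT}/2$. The ratio is therefore at least $\frac12\cdot\frac25=\frac15$. $\square$

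## 6. Conclusions and Future Work

Monotone DR-submodular maximization under a cardinality constraint has randomized query complexity $\Theta(n)$ on the integer lattice, even at the optimal ratio $1-1/\mathrm e$. Without diminishing returns, the complexity of every fixed ratio $\alpha\le1/5$ is $\Theta(n\log(2\min\{B,nB/k\}))$ in the range of Theorem 2. The logarithmic cost of finding multiplicities is thus inherent for lattice submodular functions and avoidable for DR-submodular ones.

We have not determined the query complexity of the exact ratio $1-1/\mathrm e$ for MLSCa, which includes submodular maximization under a knapsack constraint with integer costs. It would also be useful to obtain Theorem 1 with practical constants, or with high probability in place of expectation.
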